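# Componentwise fractional programming with unbounded marginal returns

Claude

*Autonomous unpublished manuscript*

Keywords: fractional programming, componentwise programming, separable concave functions, fixed points, resource allocation.

A ratio is maximized over a product of polytopes, one component at a time. The numerator is a smooth concave function plus arbitrary upper semicontinuous concave returns of linear forms; the denominator is smooth, convex and positive. It is proved that the marginal returns never exceed a constant times the sum of their initial size and the size of the gradient of the smooth terms. A similar bound holds for the Kuhn–Tucker residual. The constant is not explicit, but it depends only on the coefficient matrices.

Consequently the algorithm converges in value when the returns are differentiable inside their domains and have infinite slopes at the finite end points, although componentwise optima may then fail to be optimal. This requires an interior starting point of non-negative value, and that each component is used infinitely often. The proof rests on a fixed point argument without continuity. It also gives uniform bounds for congestion games, for products of scaled projections, and for weakly reversible reaction networks with monotone kinetics of product form.

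## 1. Introduction

The subject of this paper is the problem

R: Maximize
$$z=f(x)/g(x),\qquad f(x)=f_0(x)+\sum_{k=1}^K r_k(a_k\cdot x)$$
where $x=(x_1,\dots,x_J)$ satisfies the component constraints
$$B_jx_j\le h_j;\qquad j=1,\dots,J \tag{1}$$

The set $X$ defined by (1) is non-empty and bounded. The functions $f_0$ and $g$ are continuously differentiable near $X$, with $f_0$ concave and $g$ convex and positive on $X$. Each return $r_k:\mathbb R\to\mathbb R\cup\{-\infty\}$ is concave and upper semicontinuous. A point $x^0\in X$ with $f(x^0)\ge0$ is given, and $\bar z$ is the optimal value. Throughout, $\|\cdot\|$ is the maximum norm.

Mjelde (1983) combined the methods of Dinkelbach (1967) and Oettli (1974): the function $f-qg$ is maximized over one component, and $q$ is then reset to the current ratio. He proved convergence to $\bar z$ for differentiable functions and a single convex constraint in each component. The proof shows that a limit point is optimal in each component, and hence optimal.

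That argument fails for returns such as $\sqrt y$ and $-y\log y$. For example, let $X=[0,1]^3$, $g=1$ and
$$f(x)=\sqrt{2x_1-x_2}+\sqrt{2x_2-x_1}+x_3$$
where the square root of a negative number is read as $-\infty$. The point $(0,0,1)$ is optimal in each component but is not optimal. Its value exceeds that of some interior starting points, so it is not excluded by the initial level set. Jamming at points of non-differentiability has been known since Warga (1963). Later optimality results, such as those of Luo and Tseng (1992) and Tseng (2001), exclude jamming at the boundary by hypothesis: for instance, the domain is open, or each boundary point can be improved in a single component.

It will be shown that the iterates cannot approach such points. The reason is a general property of separable concave functions (Theorem 2):

*Along an ascent path with directions from a finite set $D$, the norm of the smallest supergradient grows by at most a factor depending only on $D$.*

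The factor is independent of the function and of the number, order and lengths of the steps. Steps with a small rate of descent are also allowed, at the cost of an additive term; this accommodates the changing ratio $q$. For continuous steepest ascent the corresponding norm is non-increasing (Brézis 1973). For a single exact optimization of a separable quadratic over an affine subspace, the property is the bound on scaled projections of Stewart (1989) and Todd (1990).

For paths with arbitrarily many steps, the closest earlier work concerns chemical kinetics, where the gradient is logarithmic. Craciun (2015, revised 2026) constructed invariant regions for toric differential inclusions. OpenAI (2026) proved boundedness and persistence of weakly reversible mass-action systems by means of invariant polytopes. The idea of testing a trajectory with finitely many linear functions, each approximating the gradient within its own tolerance, is taken from this line of work. The new step is Theorem 1, which supplies one finite set of linear functions for all monotone marginal returns simultaneously.

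Sections 2 and 3 prove these two theorems. The algorithm is analysed in §4 and applied to resource allocation in §5. The last section treats projections and reaction networks.

## 2. A fixed point argument without continuity

Let $Q=[-1,1]^N$. The first lemma associates a cycle with any map of $Q$ that has no fixed point. For $N=1$ it implies Tarski's (1955) fixed point theorem on an interval. Its inequality is of the type used by Rockafellar (1966) to define cyclic monotonicity.

**Lemma 1**

Let $T:Q\to Q$ be any map with $T(p)\ne p$ for all $p$. There are points $p^0,p^1,\dots,p^m=p^0$ of $Q$, with $T(p^0)\ne T(p^1)$, such that
$$\sum_{i=0}^{m-1}z^i\cdot(p^{i+1}-p^i)\ge0 \tag{2}$$
whenever $z^0,\dots,z^{m-1}\in\mathbb R^N$ satisfy, for all $i,l,k$,
$$T_k(p^i)<T_k(p^l)\ \Longrightarrow\ z_k^i\le z_k^l \tag{3}$$

*Proof*

A closed transfinite orbit of $T$ will be constructed and then shortened to a finite cycle.

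*The orbit.* Choose $\xi^0\in Q$ and put $\xi^{\alpha+1}=T(\xi^\alpha)$ for each ordinal $\alpha$. At a limit ordinal $\lambda$, use compactness to choose
$$\xi^\lambda\in\bigcap_{\alpha<\lambda}\operatorname{cl}\{\xi^{\mu+1}:\alpha\le\mu<\lambda\} \tag{4}$$
By cardinality some point occurs twice. After discarding an initial segment, it may be assumed that $\xi^\Lambda=\xi^0$ for some $\Lambda>0$. Since $T$ has no fixed point, $\Lambda\ge2$.

*Tests and chains.* A *test* consists of a coordinate $k$, a level $\tau\in[-1,1]$ and numbers $e_\alpha\in\{0,1\}$ for $\alpha<\Lambda$. Writing $v_\alpha=\xi_k^\alpha$, it is required that $e_\alpha=1$ if $v_{\alpha+1}>\tau$, and $e_\alpha=0$ if $v_{\alpha+1}<\tau$. For a given test put
$$\pi_\alpha(v)=(v-\tau)^+-e_\alpha(v-\tau)=\begin{cases}(\tau-v)^+&\text{if }e_\alpha=1\\(v-\tau)^+&\text{if }e_\alpha=0\end{cases} \tag{5}$$
Thus $\pi_\alpha\ge0$ and $\pi_\alpha(v_{\alpha+1})=0$.

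A *chain* is a finite set of ordinals not exceeding $\Lambda$. Two consecutive members $\alpha<\alpha'$ of a chain are assigned the gain $\pi_\alpha(v_\alpha)-\pi_\alpha(v_{\alpha'})$. For any members $\alpha\le\alpha'$, let $G(\alpha,\alpha')$ be the sum of the gains from $\alpha$ to $\alpha'$.

For a finite set $V\subset[-1,1]$ and $a,b\in V$, define a permitted loss $\ell_V(a,b)$. It is zero unless $\tau$ lies strictly between $a$ and $b$. In that case it is the distance from $\tau$ to the nearest point of $V$ in the closed interval between $\tau$ and $b$. This loss is at most $|b-\tau|$, vanishes if $\tau\in V$, and does not increase when $V$ is enlarged. It depends on $b$ only through the sign of $b-\tau$.

*Claim.* Let $S$ be a finite set of ordinals with largest member $\beta\le\Lambda$. Let the finite set $V$ contain all coordinates of the points $\xi^\alpha$, $\alpha\in S$. Then there is a chain containing $S$, with largest member $\beta$, such that for every test
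$$G(\alpha,\alpha')\ge-\ell_V(v_\alpha,v_{\alpha'})\quad\text{for all }\alpha\le\alpha'\text{ in }S \tag{6}$$

The claim is proved by transfinite induction on $\beta$. It is trivial if $S=\{\beta\}$. Otherwise put $S_0=S\setminus\{\beta\}$, and enlarge $S_0$ to a finite set $S_1$ as follows. Take each $\alpha\in S_0$, each coordinate $k$, and each open half-line $H$ with end point $\xi_k^\beta$ such that $\xi^\alpha_k\notin H$. If $\xi_k^\nu\in H$ for some $\nu$ with $\alpha<\nu<\beta$, then by (4) the least such $\nu$ is a successor $\gamma+1$. Include $\gamma$ and $\gamma+1$ in $S_1$.

Let $V_1$ consist of $V$ and all coordinates of the points $\xi^\alpha$, $\alpha\in S_1$. Choose $\mu$ with $\max S_1\le\mu<\beta$ such that, for each $k$,
$$|\xi_k^{\mu+1}-\xi_k^\beta|<|a-\xi_k^\beta|\quad\text{for all }a\in V_1\setminus\{\xi_k^\beta\} \tag{7}$$
If $\beta$ is a successor, take $\mu+1=\beta$; otherwise use (4). Let $V'$ consist of $V_1$ and the coordinates of $\xi^\mu$ and $\xi^{\mu+1}$. Apply the induction hypothesis to $S_1\cup\{\mu\}$ and $V'$, and append $\beta$ to the resulting chain. It remains to verify (6) for $\alpha\in S_0$ and $\alpha'=\beta$.

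Fix a test and write $t=v_{\mu+1}$ and $v=v_\beta$. For $\alpha\in S_1$ put
$$G^*(\alpha)=G(\alpha,\mu)+\pi_\mu(v_\mu)$$
so that $G(\alpha,\beta)=G^*(\alpha)-\pi_\mu(v)$. Then
$$G^*(\alpha)\ge-\ell_{V'}(v_\alpha,t) \tag{8}$$
This is immediate from the induction hypothesis if $\ell_{V'}(v_\alpha,v_\mu)=0$. Otherwise $\tau\notin V'$, and in particular $t\ne\tau$. If $t$ and $v_\mu$ are on the same side of $\tau$, the two permitted losses coincide. If they are on opposite sides, then $\pi_\mu(v_\mu)=|v_\mu-\tau|\ge\ell_{V'}(v_\alpha,v_\mu)$. This proves (8).

If $t=v$, then $\pi_\mu(v)=0$ and (6) follows from (8). By symmetry it suffices to consider $t>v$. Then $\mu+1<\beta$, and by (7) no point of $V_1$ lies in $(v,t]$. There are three cases.

(a) Suppose $\tau\notin(v,t]$. Then $\pi_\mu(v)=0$. Either $\tau=v\in V'$, or $t$ and $v$ lie on the same side of $\tau$. Hence $\ell_{V'}(v_\alpha,t)\le\ell_V(v_\alpha,v)$, and (8) gives (6).

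(b) Suppose $\tau\in(v,t]$ and $v_\alpha>v$. Then $v_\alpha>t\ge\tau$, and (8) gives $G^*(\alpha)\ge0$. Since $\pi_\mu(v)\le\tau-v=\ell_V(v_\alpha,v)$, inequality (6) follows.

(c) Suppose $\tau\in(v,t]$ and $v_\alpha\le v$. The half-line $(v,\infty)$ is visited at $\mu+1$. Therefore $S_1$ contains ordinals $\gamma\ge\alpha$ and $\gamma+1$ with
$$v_\gamma\le v<\tau\le t<v_{\gamma+1}$$
The induction hypothesis gives $G(\alpha,\gamma)\ge0$. By (5), $G(\gamma,\gamma+1)=\tau-v_\gamma\ge\tau-v$, and by (8), $G^*(\gamma+1)\ge0$. Adding these three inequalities gives $G^*(\alpha)\ge\tau-v\ge\pi_\mu(v)$. Hence $G(\alpha,\beta)\ge0$, and the claim is proved.

*The cycle.* Apply the claim to $S=\{0,1,\Lambda\}$. List the chain as $\alpha_0<\dots<\alpha_m$ and put $p^i=\xi^{\alpha_i}$. Then $T(p^0)=p^1\ne T(p^1)$. Since $v_0=v_\Lambda$, relations (5) and (6) give, for every test,
$$\sum_{i=0}^{m-1}e_{\alpha_i}(p_k^{i+1}-p_k^i)=G(0,\Lambda)\ge0 \tag{9}$$

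Let the vectors $z^i$ satisfy (3), and fix $k$ and a real number $s$. Put $e_{\alpha_i}=1$ if $z_k^i>s$, and $e_{\alpha_i}=0$ otherwise. By (3), each value $T_k(p^i)$ with $e_{\alpha_i}=1$ is at least each value $T_k(p^l)$ with $e_{\alpha_l}=0$. These numbers therefore extend to a test, and (9) applies. Integrating over $s\ge\min_i z_k^i$ and using $p^m=p^0$ gives $\sum_i z_k^i(p_k^{i+1}-p_k^i)\ge0$. Summation over $k$ gives (2), q.e.d.

A family of pairs $(y^t,u^t)\in\mathbb R^N\times Q$, indexed by a linearly ordered set, is called *oppositely ordered* if
$$(y_k^s-y_k^t)(u_k^s-u_k^t)\le0\quad\text{for all }s,t,k$$
Points and supergradients of a separable concave function satisfy these inequalities.

**Theorem 1**

For every function $\varepsilon:Q\to(0,\infty)$ there is a finite set $P\subset Q$ with the following property. Let $(y^t,u^t)$ be any oppositely ordered family such that, for each $p\in P$, there is a first index $t(p)$ at which $p\cdot y^t$ attains its minimum. Then
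$$\|u^{t(p)}-p\|<\varepsilon(p)\quad\text{for some }p\in P \tag{10}$$

*Proof*

Suppose that for every finite $P$ some family violates (10). For that family the points $T_P(p)=u^{t(p)}$, $p\in P$, belong to the compact sets
$$Q_p=\{u\in Q:\|u-p\|\ge\varepsilon(p)\}$$
In particular, every $Q_p$ is non-empty. Extend $T_P$ arbitrarily to an element of $\prod_{p\in Q}Q_p$. By Tychonoff's theorem the net $(T_P)$, directed by inclusion, has a cluster point $T$ in this product. Since $T$ has no fixed point, Lemma 1 supplies a cycle $p^0,\dots,p^m$.

Choose $P$ containing the cycle, with each $T_P(p^i)$ so near $T(p^i)$ that all strict inequalities $T_k(p^i)<T_k(p^l)$ also hold for $T_P$. In the corresponding family put $t_i=t(p^i)$. The vectors $z^i=-y^{t_i}$ satisfy (3), and (2) can be rearranged as
$$\sum_{i=0}^{m-1}p^{i+1}\cdot(y^{t_{i+1}}-y^{t_i})\ge0$$
Each term is non-positive by the definition of $t_{i+1}$, so each term is zero. Since $t_{i+1}$ is the first minimizing index, $t_{i+1}\le t_i$. As $t_m=t_0$, all the $t_i$ are equal. But $T(p^0)\ne T(p^1)$ implies $u^{t_0}\ne u^{t_1}$, a contradiction, q.e.d.

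## 3. A bound along ascent paths

Let
$$F(y)=\sum_{k=1}^N\varphi_k(y_k)$$
where each $\varphi_k:\mathbb R\to\mathbb R\cup\{-\infty\}$ is concave. Where $F$ is finite, its set of supergradients is $\partial F(y)=\prod_k\partial\varphi_k(y_k)$. Put
$$\sigma(y)=\min\{\|u\|:u\in\partial F(y)\}$$
with $\sigma(y)=\infty$ if there is no supergradient.

Let $D\subset\mathbb R^N$ be finite and let $\delta\ge0$. A move from $y$ to $y+td$, with $d\in D$ and $t>0$, is a *$\delta$-step* if $F(y+sd)+\delta s$ is finite and non-decreasing for $0\le s\le t$.

**Theorem 2**

There is a constant $C$, depending only on $D$, such that for every such $F$, every $\delta\ge0$ and every sequence $y^0,\dots,y^n$ joined by $\delta$-steps,
$$\sigma(y^n)\le C\,(\sigma(y^0)+\delta) \tag{11}$$

*Proof*

Consider first one $\delta$-step from $y$ to $y'$ in the direction $d$, and let $u\in\partial F(y)$. If $d_k=0$, put $u'_k=u_k$. Otherwise let $u'_k$ be the one-sided derivative of $\varphi_k$ at $y'_k$ from the side of $y_k$. Concavity gives $d_k(u_k-u'_k)\ge0$ for each $k$, and the definition of a step gives $u'\cdot d\ge-\delta$. Hence
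$$\sum_k|d_k|\,|u_k-u'_k|\le u\cdot d+\delta$$
Thus $u'$ is finite, and for some $\chi\ge1$ depending only on $D$,
$$u'\in\partial F(y'),\qquad u'\cdot d\ge-\delta,\qquad\|u'\|\le\chi(\|u\|+\delta) \tag{12}$$

Put $\theta=1/(2\chi)$. For each $p\in Q$ choose $\varepsilon(p)\in(0,\theta]$ so small that $\varepsilon(p)\le\|p\|/2$ if $p\ne0$, and
$$\|u-p\|<\varepsilon(p),\quad d\in D,\quad p\cdot d<0\quad\Longrightarrow\quad u\cdot d<\tfrac12\,p\cdot d \tag{13}$$
Let $P$ be given by Theorem 1. Choose $c\in(0,\theta)$ smaller than every non-zero number among $\|p\|/2$ and $|p\cdot d|/2$, for $p\in P$ and $d\in D$. These choices depend only on $D$.

It suffices to prove that $\sigma(y^0)\le c$ and $\delta\le c$ imply $\sigma(y^n)\le\theta$. Multiplication of $F$ and $\delta$ by positive numbers then gives (11) with $C=\theta/c$.

Suppose that $n$ is the first index with $\sigma(y^n)>\theta$, and let $d^i$ be the direction of step $i$. Choose $u^0\in\partial F(y^0)$ with $\|u^0\|\le c$. For $1\le i\le n$, apply (12) to a smallest supergradient at $y^{i-1}$. This gives
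$$u^i\in\partial F(y^i)\cap Q,\qquad u^i\cdot d^i\ge-c \tag{14}$$

An additional pair is now placed at the beginning of the sequence. Let $u^{-1}$ be the supergradient at $y^n$ whose coordinates all have least absolute value. It belongs to $Q$, and $|u_k^{-1}|>\theta$ for some $k$. Assume $u_k^{-1}>\theta$, the other sign being symmetric. Then $u_k^{-1}$ is the least member of $\partial\varphi_k(y_k^n)$. Obtain $y^{-1}$ from $y^n$ by increasing coordinate $k$ by an amount $\eta>0$ so small that none of $y^0_k,\dots,y_k^n$ lies in $(y_k^n,y_k^n+\eta]$. The pairs $(y^i,u^i)$, $i=-1,0,\dots,n$, are oppositely ordered.

By Theorem 1 there is $p\in P$ whose first minimizing index $i$ satisfies $\|u^i-p\|<\varepsilon(p)$. Each possibility leads to a contradiction.

(a) If $i=-1$, then $p\cdot y^{-1}\le p\cdot y^n$. Hence $p_k\le0$ and $u_k^{-1}-p_k>\theta\ge\varepsilon(p)$. This case includes $p=0$.

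(b) If $i=0$, then $p\ne0$ and $\|u^0-p\|\ge\|p\|-c>\|p\|/2\ge\varepsilon(p)$.

(c) If $i\ge1$, then $p\cdot y^i<p\cdot y^{i-1}$, so $p\cdot d^i<0$. By (13), $u^i\cdot d^i<-c$, contrary to (14), q.e.d.

An optimization over a subspace can be divided into steps of this kind by the conformal decomposition of Rockafellar (1969). For a subspace $L$, fix a finite set $D_L\subset L$ containing generators of the intersection of $L$ with each closed orthant. The directional derivative of $F$ at $y$ in the direction $d$ is written $F'(y;d)$.

**Lemma 2**

Suppose that $F$ is finite at $y$ and $y'$, that $y'-y\in L$, and that $F'(y';-d)\le\delta$ for every $d\in D_L$. Then $y'$ is reached from $y$ by finitely many $\delta$-steps with directions in $D_L$.

*Proof*

Write $y'-y=\sum_it_id^i$, where $t_i>0$ and the $d^i\in D_L$ lie in one closed orthant. The points $z^i=y+\sum_{l\le i}t_ld^l$ lie in the box spanned by $y$ and $y'$, on which $F$ is finite. If $d_k^i>0$, then $y_k<z_k^i\le y'_k$, so the left derivative of $\varphi_k$ at $z_k^i$ is at least that at $y'_k$. The symmetric statement holds if $d_k^i<0$. The left derivative of $s\mapsto F(z^{i-1}+sd^i)$ at $t_i$ is therefore at least $-F'(y';-d^i)\ge-\delta$. By concavity, the move from $z^{i-1}$ to $z^i$ is a $\delta$-step, q.e.d.

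## 4. The componentwise algorithm

Mjelde's algorithm is used with a free choice of component.

*Step 1*

Put $q_1=f(x^0)/g(x^0)$ and $n=1$.

*Step 2*

Choose any component $j$. Let $x^n$ maximize $f-q_ng$ over the points of $X$ that agree with $x^{n-1}$ outside component $j$. Put $q_{n+1}=f(x^n)/g(x^n)$.

*Step 3*

Increase $n$ by one and return to Step 2.

The maxima exist by upper semicontinuity. Comparison with $x^{n-1}$ gives $f(x^n)-q_ng(x^n)\ge0$, so that $0\le q_n\le q_{n+1}\le\bar z$.

Let $M$ be the matrix whose rows are the vectors $a_k$ and the rows of the constraints (1), regarded as linear forms in $x$. Since $X$ is non-empty and bounded, $M$ is injective. To the row $a_k$ assign the function $r_k$. To a constraint row assign the function equal to zero up to its right-hand side and to $-\infty$ beyond it. Their sum $F$ is separable and concave. The value $F(Mx)$ equals $f(x)-f_0(x)$ on $X$ and $-\infty$ elsewhere.

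Define
$$w(x,q)=\nabla f_0(x)-q\nabla g(x)$$
$$s(x)=\sigma(Mx)=\max_k\min\{|u|:u\in\partial r_k(a_k\cdot x)\}$$
$$\rho(x)=\min\{\|M^Tu+w(x,f(x)/g(x))\|:u\in\partial F(Mx)\}$$
with empty minima equal to $\infty$. Thus $s(x)$ measures the marginal returns, and $\rho(x)$ is the residual of the Kuhn–Tucker conditions.

**Theorem 3**

There is a constant $C$, depending only on the vectors $a_k$ and the matrices $B_j$, such that every run of the algorithm satisfies
$$s(x^n)\le C\Big(s(x^0)+\max_{1\le i\le n}\|w(x^i,q_i)\|\Big);\qquad n\ge1 \tag{15}$$
$$\rho(x^n)\le C\,(\rho(x^m)+\omega_{mn});\qquad 0\le m\le n \tag{16}$$
Here $\omega_{mn}$ is the diameter of $\{w(x^i,q_l):m\le i\le n,\ m<l\le n+1\}$.

If $f_0$ and $g$ are affine, and $\Delta$ is the $\ell_1$-diameter of $X$, then for $m\le n$
$$\rho(x^n)\le C\Big(1+\frac{\Delta\|\nabla g\|}{\min_Xg}\Big)\rho(x^m) \tag{17}$$

*Proof*

Let $L_j$ be the image under $M$ of the vectors supported in component $j$, and put $D=\bigcup_jD_{L_j}$. Each $d\in D$ has a unique representation $d=Me$. Let $c_1$ bound the $\ell_1$-norms of these vectors $e$. If iteration $i$ uses component $j$, the optimality of $x^i$ gives
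$$F'(Mx^i;-d)\le w(x^i,q_i)\cdot e\quad\text{for }d=Me\in D_{L_j} \tag{18}$$
Lemma 2 and Theorem 2, with $\delta=c_1\max_i\|w(x^i,q_i)\|$, prove (15).

For (16), assume $\rho(x^m)<\infty$. Let $u^m$ attain this residual, and put $\bar w=w(x^m,q_{m+1})$. Since $M^T$ is surjective, there is a vector $\bar u$ with
$$M^T\bar u=-\bar w,\qquad\|u^m-\bar u\|\le c_2\,\rho(x^m)$$
where $c_2$ depends only on $M$. The function $F(y)-\bar u\cdot y$ is separable and concave. It satisfies (18) with $w(x^i,q_i)-\bar w$ in place of $w(x^i,q_i)$. Applied to this function from iteration $m$ onwards, Lemma 2 and Theorem 2 give $u\in\partial F(Mx^n)$ with
$$\|u-\bar u\|\le C_0\,(c_2\,\rho(x^m)+c_1\omega_{mn})$$
where $C_0$ is the constant in (11). Now (16) follows from
$$M^Tu+w(x^n,q_{n+1})=M^T(u-\bar u)+w(x^n,q_{n+1})-\bar w$$

In the affine case $\omega_{mn}\le(\bar z-q_{m+1})\|\nabla g\|$. The concave function $f-q_{m+1}g$, restricted to $X$, vanishes at $x^m$ and has a supergradient of norm $\rho(x^m)$ there. Evaluation at an optimal solution gives $(\bar z-q_{m+1})\min_Xg\le\Delta\rho(x^m)$. Substitution in (16) proves (17), q.e.d.

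A return is called *steep* if it is differentiable on the non-empty interior of its domain, and its derivative tends to infinity in absolute value at each finite end point. The return itself may be finite there. A concave function differentiable on all of $\mathbb R$ is steep.

**Theorem 4**

Suppose that all returns are steep, that each $a_k\cdot x^0$ is interior to the domain of $r_k$, and that each component is chosen infinitely often. Then each sequence $a_k\cdot x^n$ stays in a compact subset of that interior, and
$$\lim_{n\to\infty}q_n=\bar z$$

*Proof*

The function $w$ is bounded on $X\times[0,\bar z]$, so $s(x^n)$ is bounded by (15). A steep return has no supergradient at a finite end point of its domain, and its derivative is unbounded nearby. This proves the first assertion. The iterates therefore lie in a compact set near which $f$ is continuously differentiable.

The remainder adapts the argument of Oettli and Mjelde. Put $q^*=\lim q_n$ and $\Phi=f-q^*g$. Since $\Phi(x^n)=(q_{n+1}-q^*)g(x^n)$, the function $\Phi$ vanishes at every cluster point. Choose a cluster point $x$ for which the set $I$ of components in which $\Phi$ is maximal is as large as possible. By concavity and differentiability, $x$ maximizes $\Phi$ jointly over the components in $I$.

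Suppose that $I$ omits a component. Let $x^{n_i}\to x$, and let $m_i>n_i$ be the first later iteration using a component outside $I$. Along a subsequence this component is a fixed $j$, and
$$x^{m_i-1}\to x',\qquad x^{m_i}\to x''$$
The points $x'$ and $x$ agree outside $I$ and have the same value, so $x'$ is optimal in every component of $I$. Passing to the limit in the first-order conditions shows that $x''$ is optimal in component $j$. The points $x'$ and $x''$ agree outside $j$ and have the same value, so $x'$ is also optimal in $j$. This contradicts the choice of $x$.

Hence $x$ maximizes $\Phi$ on $X$. It follows that $f\le q^*g$ on $X$, and $q^*=\bar z$, q.e.d.

Steepness cannot simply be omitted. On $[0,1]^2$, maximize $x_1+2x_2+r(x_1+x_2)$, where $r$ is zero up to $1$ and $-\infty$ beyond. Starting from $(1/4,1/4)$ with the first component, the algorithm stops at the non-optimal point $(3/4,1/4)$.

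## 5. Application to resource allocation problems

Let $x_{jl}$ be the amount of resource $j$ assigned to activity $l$. One unit of this allocation changes the stock of good $k$ by $\alpha_{jlk}$, which is negative when the good is consumed. With initial stocks $b_k>0$, the problem is

RA: Maximize
$$z=\sum_kr_k\Big(b_k+\sum_{j,l}\alpha_{jlk}x_{jl}\Big)\Big/\Big(\beta_0+\sum_{j,l}\beta_{jl}x_{jl}\Big)$$
under the constraints
$$\sum_lx_{jl}\le h_j,\qquad x_{jl}\ge0$$

Here $\beta_0>0$, $\beta_{jl}\ge0$ and $h_j>0$. The returns are concave, upper semicontinuous, and equal to $-\infty$ at negative stocks. In Mjelde's model each activity produces one good and consumes none, so the stocks impose no restriction. In RA they impose constraints that link the resources.

Suppose that $r_k(y)=c_ky^{\gamma_k}$ for $y\ge0$, with $c_k>0$ and $0<\gamma_k<1$, and start from $x^0=0$. If every resource is reallocated infinitely often, Theorem 4 shows that the ratios converge to the optimum and that all stocks remain bounded away from zero. The linking constraints require no coordination between the resources.

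For arbitrary returns of the stated kind, differentiable or not, (17) gives
$$\rho(x^n)\le C\Big(1+\frac{2\max_{j,l}\beta_{jl}}{\beta_0}\sum_jh_j\Big)\rho(x^m);\qquad n\ge m$$
with $C$ depending only on the array $(\alpha_{jlk})$. A small residual at one iteration therefore controls the residual at every later iteration.

Theorem 2 also applies to indivisible allocations. In a congestion game (Rosenthal 1973), each player chooses a permitted subset of $N$ facilities and pays the sum of their delays. The delay $c_k(\ell)$ of facility $k$ with $\ell$ users is non-negative and non-decreasing in $\ell$. Put $c_k(0)=0$.

**Corollary 1**

Suppose that players change their choices one at a time, and that no change increases the moving player's cost by more than $\delta\ge0$. Then the largest delay never exceeds $C_N(c^0+\delta)$, where $c^0$ is the largest initial delay and $C_N$ depends only on $N$.

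*Proof*

Let $\varphi_k$ be continuous, constant on $(-\infty,0]$, and of slope $-c_k(\ell)$ on $[\ell-1,\ell]$ for $\ell\ge1$. At a vector $y$ of loads, $\sigma(y)=\max_kc_k(y_k)$. A change of choice adds a vector of $D=\{-1,0,1\}^N$ to $y$. Along this segment $F$ is affine, with slope equal to the reduction of the player's cost. The change is therefore a $\delta$-step, and (11) applies, q.e.d.

## 6. Concluding remarks

Two further consequences extend results mentioned in the introduction. The first carries the bound of Stewart and Todd from one projection to arbitrary products.

**Corollary 2**

Fix subspaces $S_1,\dots,S_J$ of $\mathbb R^N$. For positive weights $\lambda_k$, let $\Pi_j$ be the orthogonal projection onto $S_j$ in the inner product $\sum_k\lambda_ku_kv_k$. Then all products $\Pi_{j_n}\cdots\Pi_{j_1}$ are bounded in the maximum norm by a constant independent of the weights and of the product.

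*Proof*

Take $F(y)=-\frac12\sum_ky_k^2/\lambda_k$, and let $L_j$ be the Euclidean orthogonal complement of $S_j$. Maximization of $F$ over $y+L_j$ replaces the gradient $u$ by $\Pi_ju$. Apply Lemma 2 and Theorem 2 with $\delta=0$, q.e.d.

For the second consequence, consider a finite directed graph whose vertices, called complexes, are vectors in $\mathbb R^N$. It is *weakly reversible* if each edge, called a reaction, lies on a directed cycle. Let $\psi_1,\dots,\psi_N$ be positive, continuous, non-decreasing functions on $(0,\infty)$. Let $x(t)$ be a positive, absolutely continuous solution of
$$\dot x=\sum_{a\to a'}\kappa_{aa'}(t)\prod_k\psi_k(x_k)^{a_k}\,(a'-a),\qquad\kappa^{-1}\le\kappa_{aa'}(t)\le\kappa \tag{19}$$
Kinetics of this form, with a common function $\psi_k$ and constant rates, were studied by Sontag (1999). Write $\log\psi(x)$ for the vector with coordinates $\log\psi_k(x_k)$.

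**Corollary 3**

For a weakly reversible network there is a constant $C$, depending only on the network, such that
$$\|\log\psi(x(t))\|\le C\,(1+\log\kappa+\|\log\psi(x(0))\|) \tag{20}$$
at all times $t\ge0$ at which the positive solution exists.

*Proof*

Let $D$ consist of all differences of complexes. Choose $\varepsilon$, $P$ and $c$ as in the proof of Theorem 2, with $\theta=1/2$. Denote the right-hand side of (20) by $E$, where $C\ge1/c$. The pairs
$$y^t=-x(t),\qquad u^t=E^{-1}\log\psi(x(t))$$
are oppositely ordered as long as $u^t\in Q$, and $\|u^0\|\le c$.

Suppose that $p\in P$ and $\|u^t-p\|<\varepsilon(p)$. Consider a reaction $a\to a'$ with $p\cdot a'>p\cdot a$. On a return path from $a'$ to $a$, let $b\to b'$ be the first reaction with $p\cdot b'<p\cdot b$. Then $p\cdot b>p\cdot a$, and (13) gives $u^t\cdot(a-b)<-c$. The rate of $a\to a'$ is thus at most $\kappa^2e^{-cE}$ times the rate of $b\to b'$. Since $P$ and the network are finite, $C$ can be chosen so large that the negative terms in $p\cdot\dot x$ outweigh all its positive terms. Hence $p\cdot y^t$ is non-decreasing on any interval where $\|u^t-p\|<\varepsilon(p)$.

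Suppose now that there is a first time $t^*$ with $\|u^{t^*}\|=1$. Assume $u_k^{t^*}=1$, the other sign being symmetric. Before the pairs with $0\le t\le t^*$, place an additional pair obtained by decreasing $x_k(t^*)$ slightly, so that its coordinate $u_k$ still exceeds $1/2$. Apply Theorem 1. Cases (a) and (b) in the proof of Theorem 2 show that $t(p)$ is neither the additional index nor $0$. But if $t(p)>0$, then by continuity $p\cdot y^t$ is non-decreasing just before $t(p)$. This contradicts the choice of the first minimizing index, q.e.d.

If each $\psi_k$ tends to zero at zero, (20) keeps the solution away from the boundary of the positive orthant. If each $\psi_k$ is unbounded, the solution is bounded. The case $\psi_k(x_k)=x_k$ with constant rates recovers the boundedness and persistence theorem of OpenAI (2026); persistence of bounded mass-action solutions with variable rates is treated by Craciun. The additional content of (20) is that it holds, with one constant, for all the functions $\psi_k$.

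Separability is essential in Theorem 2. For
$$F(y)=-\tfrac12(y_1+\lambda y_2)^2-\tfrac12y_2^2$$
one exact optimization in $y_1$ changes the gradient $(1,0)$ into $(0,-\lambda)$, and $\lambda$ is arbitrary.

Two questions are left open. The proof uses compactness and transfinite induction, and gives no numerical value for $C$. Also, the finite set of directions comes from the polyhedral form of (1); whether Theorem 4 holds for curved component constraints is not decided here.
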